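# One-Bit Support Recovery with Matrix-Dependent Outliers: Tight Bounds and a Quadratic Phase

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies exact support recovery for a fixed $k$-sparse vector in $\mathbb{R}^n$, of unrestricted dynamic range, from non-adaptive sign measurements with Gaussian noise and outliers. Each measurement is an outlier independently with probability $q$. At a sufficiently high signal-to-noise ratio (SNR), the Sign-Sketch procedure of Haupt and Baraniuk succeeds with $O(k\log n)$ measurements for any fixed $q<1/2$, provided the outlier values are independent of the sensing matrix. We remove this proviso and determine the optimal number of measurements up to universal constants, for every $q$, every SNR and all $2\le k\le n/2$. With known sparsity and error probability $1/n$, it is $\Theta(k\log n)$ below a first threshold on $q$, $\Theta(k^2\log n)$ from there to a second threshold, and infinite beyond. The thresholds are explicit and tend to $1/3$ and $1/2$ at high SNR. In the quadratic phase, either adaptive or unquantized measurements restore the rate $O(k\log n)$. If $k$ is only an upper bound on the sparsity, recovery becomes impossible at the first threshold.**

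***Index Terms*—Support recovery, one-bit compressive sensing, outliers, semi-random noise, lower bounds, phase transitions, adaptivity.**

## I. Introduction

### A. Motivation

In one-bit compressive sensing [2], only the sign of each linear measurement is kept, so large entries of a signal can hide small ones. Gupta, Nowak and Recht [3] overcame this with adaptive measurements and asked whether adaptivity was needed. Haupt and Baraniuk [1] answered with *Sign-Sketch*, a non-adaptive procedure that finds the support from $O(k\log n)$ signs at any dynamic range. It also tolerates outliers of unspecified value, at rates approaching $1/2$ when the SNR is high.

Their proof uses a symmetry that holds when the outlier values are independent of the sensing matrix. Natural outliers need not have this property. If an interfering signal $z$ enters the sensor intermittently, the outlier in a measurement with row $a$ equals $\langle a,z\rangle$. This depends on the matrix even though the interferer knows nothing about it.

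We ask how far the guarantee of [1] can be extended to matrix-dependent outliers, allowing any matrix and any decoder. At high SNR it extends to rate $1/3$ and no further. Recovery remains possible between $1/3$ and $1/2$, but the cost becomes quadratic in the sparsity.

### B. Problem Specification

Fix $x_{\min},\alpha,\sigma>0$. Let $\mathcal X_k$ be the set of vectors in $\mathbb R^n$ with exactly $k$ nonzero entries, each of magnitude at least $x_{\min}$. Define $\mathcal X_{\le k}$ likewise, with at most $k$ nonzero entries. No upper bound is placed on the magnitudes. The observations are

$$y=\operatorname{sgn}(Ax+w+o),\qquad w\sim\mathcal N(0,\sigma^2I_m).\tag{1}$$

The matrix $A\in[-\alpha,\alpha]^{m\times n}$, with rows $a_r$, is drawn from a distribution of our choice. The vector $o$ vanishes outside a set $\mathcal O$ that contains each row independently with probability $q$. The objects $A,w,\mathcal O$ are independent. The values of $o$ on $\mathcal O$ are set by an *outlier rule*, which is any possibly randomized function of $(x,A,w,\mathcal O)$.

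A *scheme* consists of a distribution for $A$ and a decoder. Both may depend on the model parameters, and they may share randomness. Let $m^*(\mathcal X)$ be the least $m$ for which some scheme has $\Pr(\widehat{\mathcal S}\ne\operatorname{supp}x)\le\delta$ for each $x\in\mathcal X$ and each outlier rule. As in [1], the signal is fixed before the matrix is drawn.

With $\Phi$ the standard normal distribution function, put

$$\mu=\frac{\alpha x_{\min}}{\sigma},\quad \beta=2\Phi(\mu)-1,\quad \varepsilon=(1-q)\beta-q,\quad \gamma=(1-q)\beta-2q.$$

We call $\mu$ the SNR. The margins $\gamma$ and $\varepsilon$ vanish, respectively, at

$$q_1=\frac{\beta}{2+\beta}\qquad\text{and}\qquad q_2=\frac{\beta}{1+\beta}.$$

We write $t_+=\max\{t,0\}$ and $1/0=\infty$. The symbol $\asymp$ means equality up to universal constant factors. Logarithms are natural.

### C. Our Contributions

We determine $m^*(\mathcal X_k)$ and $m^*(\mathcal X_{\le k})$ up to universal constants for $2\le k\le n/2$ and $1/n\le\delta\le1/3$. The bounds are uniform in $q$ and $\mu$, so they also describe the approach to each threshold. The lower bounds cover every distribution on $[-\alpha,\alpha]^{m\times n}$. The upper bounds use sparse matrices with entries in $\{0,\pm\alpha\}$.

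We also identify what causes the quadratic cost. One fixed interferer with two nonzero entries, present in a third of the measurements, already forces $k^2/48$ measurements. On the other hand, for fixed $\mu$ and $q<q_2$, the cost for $\mathcal X_k$ falls to $O(k\log n)$ if measurements are adaptive or unquantized. In the quadratic phase, therefore, the question of [3] has the opposite answer: adaptivity saves a factor of order $k$.

### D. Outline

Section II reviews Sign-Sketch and explains the two thresholds. Section III states the results, Section IV relates them to earlier work, and Section V discusses their scope. All proofs are in the Appendix.

## II. Review: Symmetry in Sign-Sketch

Sign-Sketch uses the sparse, randomly signed matrix of Count-Sketch [4]. For each coordinate $i$, it averages $y_r\operatorname{sgn}(A_{ri})$ over the rows with $A_{ri}\ne0$, and retains $i$ if the average is far from zero. When $x_i=0$, the analysis in [1] treats each term as a fair coin. This is justified if $o$ is independent of $A$, because $y_r$ is then independent of the sign of $A_{ri}$.

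For a general outlier rule, only an interval for the mean of $y_r$ is known.

| Value of $\langle a_r,x\rangle$ | Possible means of $y_r$ |
|---|---|
| $+\alpha x_{\min}$ | $[\varepsilon,\ \varepsilon+2q]$ |
| $0$ | $[-q,\ q]$ |
| $-\alpha x_{\min}$ | $[-\varepsilon-2q,\ -\varepsilon]$ |

Adjacent intervals are disjoint exactly when $q<q_1$. The two outer intervals are disjoint exactly when $q<q_2$. Between the thresholds, positive can be distinguished from negative, but neither can be distinguished from zero.

Now suppose that $x$ has $k-1$ very large entries and one weak entry, located at either $j$ or $l$. A useful row must avoid the large entries. When $q\ge q_1$, it must also contain *both* $j$ and $l$, so that the two hypotheses give opposite signs. For random locations, any row meets these requirements with probability $O(1/k^2)$. This is the source of the quadratic phase.

## III. The Optimal Sample Complexity

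### A. Main Results

Throughout this section, $2\le k\le n/2$ and $1/n\le\delta\le1/3$.

**Theorem 1.** *If $q\ge q_2$, then $m^*(\mathcal X_k)=\infty$. If $q<q_2$, then*

$$m^*(\mathcal X_k)\asymp\frac{k\log n}{\varepsilon^2}+\min\left\{\frac{k}{\gamma_+^2},\ \frac{k^2}{\varepsilon^2}\right\}\log\frac{k}{\delta}.\tag{2}$$

For fixed $q$ and $\mu$, this gives three phases.

| Outlier rate | $\delta=1/3$ | $\delta=1/n$ |
|---|---|---|
| $q<q_1$ | $\Theta(k\log n)$ | $\Theta(k\log n)$ |
| $q_1\le q<q_2$ | $\Theta(k\log n+k^2\log k)$ | $\Theta(k^2\log n)$ |
| $q\ge q_2$ | $\infty$ | $\infty$ |

Since $\gamma=(2+\beta)(q_1-q)$, at fixed SNR the quadratic cost is reached when $q_1-q$ is of order $k^{-1/2}$. Note also that (2) is not capped at $n\log n$. For $k=\Theta(n)$, the middle phase needs $\Theta(n^2\log n)$ measurements.

Comparisons between coordinates identify the support only if its size is known. Otherwise the middle phase disappears.

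**Theorem 2.** *If $q\ge q_1$, then $m^*(\mathcal X_{\le k})=\infty$. If $q<q_1$, then*

$$m^*(\mathcal X_{\le k})\asymp\frac{k\log n}{\varepsilon^2}+\frac{k}{\gamma^2}\log\frac k\delta .$$

The next result shows that a quadratic bound does not require an adversary who inspects the matrix.

**Theorem 3.** *Let $q=1/3$, with any SNR. Restrict the outliers to $o_r=\langle a_r,z\rangle$ for $r\in\mathcal O$, where $z$ is fixed before $A$ is drawn and has at most two nonzero entries, each of magnitude at most $2x_{\min}$. A scheme with error at most $1/3$ for each $x\in\mathcal X_k$ and each such $z$ needs $m\ge k^2/48$. For $\mathcal X_{\le k}$, no such scheme exists.*

At $q=1/3$ and a sufficiently high SNR, the conditions of [1, Theorem 1 and Corollary 1] can be met with $O(k\log n)$ rows. Theorem 3 thus shows that the independence implicit there cannot be dropped, even after changing the matrix and the decoder.

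Non-adaptivity and quantization are both essential to the quadratic phase.

**Theorem 4.** *Fix $\mu$ and $q<q_2$. For each $x\in\mathcal X_k$ and arbitrary outlier values, $O(k\log n)$ measurements recover the support with error at most $1/n$ in either of the following settings:*

*(a) The observations follow (1), but each row may depend on earlier observations.*

*(b) The matrix is non-adaptive, but $Ax+w+o$ is observed without quantization.*

### B. Computational Complexity Analysis

The decoders that attain Theorems 1 and 2 uniformly in $q$ and $\mu$ search over signed supports. For fixed $q$ and $\mu$, the optimal order is attained in polynomial time.

**Proposition 1.** *There are schemes with decoding time polynomial in $n$ and $m$ that use $O(\varepsilon^{-2}k\log n+G\log(k/\delta))$ measurements, where*

- *$G=k/\gamma^3$ for $\mathcal X_{\le k}$, when $q<q_1$;*
- *$G=k^2/\varepsilon^4$ for $\mathcal X_k$, when $q<q_2$.*

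The first decoder is essentially Sign-Sketch with a raised threshold. The second runs a round-robin tournament among signed coordinates.

## IV. Connections with Existing Work

The closest work is [1]. For recovery of a fixed signal from signs, the standard lower bound is $\Omega(k\log(n/k))$; see the summary in [5], and [6] for adaptive measurements. A nearly quadratic bound, $\Omega(k^2\log n/\log k)$, is known in the sparse regime for *universal* recovery, where one matrix must serve all signals [7]. It does not apply to a fixed signal, as Sign-Sketch shows. We know of no earlier quadratic lower bound for a fixed signal with randomly located outliers.

Using large entries to disable the rows that meet them is in the spirit of the link between sign measurements and union-free families in [7]. The occurrence of $\log n$ rather than $\log(n/k)$ has a counterpart in non-adaptive group testing [8].

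Our outlier model is related to Massart noise [9], under which one-bit recovery was studied in [10]. Adversarially located sign flips are treated in [11]. Those works bound Euclidean error, which does not determine the support when the dynamic range is unrestricted.

Measurements of pairs of coordinates are used for mixtures of sparse linear classifiers [12], [13]. The interferer of Theorem 3 produces an unbalanced mixture of this kind. The support recovery results of [12], [13] are upper bounds for noiseless uniform mixtures.

Several of our tools are classical. Making two contaminated distributions coincide goes back to Huber [14] and, in learning theory, to Kearns and Li [15]. The truncated second-moment bound for a mixture is standard in detection theory [16]. We combine these through an outlier rule that samples a decoy coordinate from a posterior distribution, which yields the factor $\log k$ for arbitrary matrices. The upper bounds use hashing, as in [4], and a union bound stratified by distance from the truth, like the localization in [9].

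## V. Discussion

The lower bounds use the unrestricted dynamic range allowed in [1]. For matrices of limited precision, a polynomial range suffices. If every nonzero entry of $A$ has magnitude at least $\alpha/\kappa$, then for fixed $\mu$ and $q\in[q_1,q_2)$ the bound $\Omega(k^2\log k)$ holds at dynamic range $O(\kappa k^2\log k)$. This is shown at the end of Appendix C. We have not determined the optimal dependence on a prescribed dynamic range for general matrices.

Our results concern the zero-threshold quantizer of [1] with $\sigma>0$, which turns a zero measurement into a fair coin. They do not cover quantizers with adjustable thresholds or a dead zone. The leading constants remain open, as does the existence of a polynomial-time decoder attaining (2) uniformly as $\gamma$ or $\varepsilon$ tends to zero.

## Appendix

Rescale so that $\alpha=x_{\min}=1$ and $\sigma=1/\mu$. Let $c_r=\operatorname{sgn}(\langle a_r,x\rangle+w_r)$ be the sign before outliers are added.

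### A. A Concentration Bound

Let $Z_1,\dots,Z_m\in[-1,1]$ be independent, with $\Pr(Z_r\ne0)\le\pi$. For $0<t\le1$, Bernstein's inequality gives

$$\Pr\Big(\sum_r(Z_r-\mathbb EZ_r)\ge tm\pi\Big)\le e^{-t^2m\pi/4}.\tag{3}$$

Suppose that $m$ rows are generated from i.i.d. random seeds. A *test* $g$ is a fixed $\{0,\pm1\}$-valued function of a seed, with value $g_r$ in row $r$. Put

$$\pi=\Pr(g_r\ne0),\qquad\theta=\mathbb E[c_rg_r\mid g_r\ne0],\qquad\operatorname{sc}(g)=\frac1{m\pi}\sum_ry_rg_r.$$

We call $\operatorname{sc}(g)$ the *score* of $g$.

**Lemma 1.** *Let $0<t\le1$. Outside an event of probability at most $2e^{-t^2m\pi/4}$, every choice of outlier values gives $|\operatorname{sc}(g)-(1-q)\theta|<q+t$.*

*Proof.* The product $y_rg_r$ lies between the two variables

$$Z_r^\pm=c_rg_r\mathbf 1\{r\notin\mathcal O\}\pm|g_r|\mathbf 1\{r\in\mathcal O\}.$$

Each sequence is i.i.d., has mean $\pi((1-q)\theta\pm q)$, and does not involve the outlier values. Apply (3) to $Z^+$ and $-Z^-$. ∎

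In particular, outside this event, $\theta\ge\beta$ implies $\operatorname{sc}(g)>\varepsilon-t$, and $\theta=0$ implies $|\operatorname{sc}(g)|<q+t$.

### B. Upper Bounds in Theorems 1 and 2

Let $\mathcal S=\operatorname{supp}x$ and $N=\lceil2k^2/\delta\rceil$. A uniformly random map $h:[n]\to[N]$ is injective on $\mathcal S$ with probability at least $1-\delta/4$. Condition on such an $h$. The vector $\bar x\in\mathbb R^N$ with $\bar x_j=\sum_{h(i)=j}x_i$ has the same nonzero entries as $x$, and its support is $\bar{\mathcal S}=h(\mathcal S)$.

Set $p=1/(4k)$, so that $(1-p)^{2k}\ge1/2$. The matrix has two independently generated blocks, and scores are computed within a block.

The first block has $m_1$ rows, with $A_{ri}=B_{r,h(i)}$. The entries of $B$ are independent, equal to $+1$ or $-1$ with probability $p/2$ each, and zero otherwise. Thus $\langle a_r,x\rangle=\langle B_r,\bar x\rangle$. We give two ways to recover $\bar{\mathcal S}$ from this block. A *candidate* is a vector $v\in\{0,\pm1\}^N$, with support denoted $V$. Let $v^*=\operatorname{sgn}\bar x$.

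*1) Testing single coordinates, for $\gamma>0$ and $x\in\mathcal X_{\le k}$.* For $|V|\le k$ and $j\in V$, let $g^{v,j}_r=v_jB_{rj}$ if $\operatorname{supp}B_r\cap V=\{j\}$, and zero otherwise. Say that $v$ *passes* if $\operatorname{sc}(g^{v,j})>q+\gamma/2$ for all $j\in V$. Output the support of a passing candidate with $|V|$ as large as possible.

The tests of $v^*$ have $\theta\ge\beta$ and $\pi\ge p/2$. Since $\varepsilon-\gamma/2=q+\gamma/2$, Lemma 1 shows that $v^*$ passes except with probability $2ke^{-\gamma^2m_1/(128k)}$.

Consider a candidate with $|V|\ge|\bar{\mathcal S}|$ and $V\ne\bar{\mathcal S}$. Put $d=|V\setminus\bar{\mathcal S}|\ge1$, so that $|\bar{\mathcal S}\setminus V|\le d$. The tests $g^{v,j}$ for $j\in V\setminus\bar{\mathcal S}$ are nonzero on disjoint events of equal probability. Their sum $g$ is therefore a test with $\pi\ge dp/2$, and its score is the average of their scores.

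This test has $\theta=0$, because the signs of $B_r$ outside $\bar{\mathcal S}$ do not affect $c_r$. So $v$ fails whenever the conclusion of Lemma 1 holds for $g$ with $t=\gamma/2$.

The test $g$ is determined by $V\setminus\bar{\mathcal S}$, the signs of $v$ there, and $\bar{\mathcal S}\setminus V$. For each $d$ there are at most $(2N(k+1))^d$ possibilities. The probability that any such candidate passes is at most

$$2\sum_{d\ge1}\Big(2N(k+1)e^{-\gamma^2m_1/(128k)}\Big)^d.$$

Hence $m_1=O(\gamma^{-2}k\log(k/\delta))$ rows recover $\bar{\mathcal S}$ with error at most $\delta/4$.

*2) Testing pairs, for $\varepsilon>0$ and $x\in\mathcal X_k$.* Let $v,v'$ have different supports $V,V'$ of size $k$. Set $g_r=v_jB_{rj}$ if

$$\operatorname{supp}B_r\cap(V\cup V')=\{j,j'\},\quad j\in V\setminus V',\quad j'\in V'\setminus V,\quad v_jB_{rj}=-v'_{j'}B_{rj'}.$$

Otherwise set $g_r=0$. Say that $v$ *beats* $v'$ if $\operatorname{sc}(g)>0$. Interchanging the candidates negates $g$, so they cannot beat each other. Output the support of a candidate that beats all candidates with a different support. This is correct whenever $v^*$ has that property.

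For $v=v^*$ and $d=|V'\setminus V|$, we have $\theta\ge\beta$ and

$$\pi=\tfrac12d^2p^2(1-p)^{k+d-2}\ge\frac d{64k^2}.$$

There are at most $(2Nk)^d$ such tests. Lemma 1 with $t=\varepsilon$ bounds the error by

$$2\sum_{d\ge1}\Big(2Nk\,e^{-\varepsilon^2m_1/(256k^2)}\Big)^d.$$

This is at most $\delta/4$ for some $m_1=O(\varepsilon^{-2}k^2\log(k/\delta))$.

*3) Undoing the hash.* The second block has $m_2$ rows, with $A_{ri}=D_{r,h(i)}\zeta_{ri}$. The $D_{rj}$ are Bernoulli($p$), the $\zeta_{ri}$ are uniform signs, and all are independent.

Given $\bar{\mathcal S}$ and $j\in\bar{\mathcal S}$, compare distinct signed indices $(i,s),(i',s')\in h^{-1}(j)\times\{\pm1\}$ using the test

$$g_r=s\zeta_{ri}\,\mathbf 1\{\operatorname{supp}D_r\cap\bar{\mathcal S}=\{j\},\ s\zeta_{ri}=-s'\zeta_{ri'}\}.$$

It is antisymmetric in the two indices and has $\pi\ge p/4$. If $i\in\mathcal S$ and $s=\operatorname{sgn}x_i$, then $\theta\ge\beta$. By Lemma 1, the true signed index wins all its comparisons in every bucket, except with probability $4ne^{-\varepsilon^2m_2/(64k)}$.

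Since $\delta\ge1/n$, this is at most $\delta/4$ for some $m_2=O(\varepsilon^{-2}k\log n)$. Adding $m_1$ and $m_2$ proves both upper bounds. ∎

### C. Lower Bounds in Theorems 1 and 2

*1) Reduction to free rows.* Fix a scheme with error at most $\delta$. Independently of it, draw a uniform $(k-1)$-subset $H\subset[n]$. Let $\xi$ have independent uniform $[1,2]$ entries on $H$ and vanish elsewhere. For $M>1$, put

$$x^0=M\xi,\qquad x^j=M\xi+e_j\quad(j\notin H).$$

Call a row *free* if it vanishes on $H$. Our outlier rules set $o_r=0$ on all other rows.

A non-free row has $\langle a_r,\xi\rangle\ne0$ almost surely. Under each of these signals, its output is $\operatorname{sgn}\langle a_r,\xi\rangle$ unless

$$M|\langle a_r,\xi\rangle|\le2+|w_r|.\tag{4}$$

The probability that (4) holds for some non-free row tends to zero as $M\to\infty$.

Consider the *reduced experiment* in which the decoder receives $A$, $H$, $\xi$, the scheme's randomness, and the outputs of the free rows. This experiment does not depend on $M$. The decoder can simulate the remaining outputs with error $o(1)$. Hence every lower bound on the average error in the reduced experiment is a lower bound on $\delta$.

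Let $C_j$ be the set of free rows with $A_{rj}\ne0$.

**Lemma 2.** *For $1\le d\le3$, let $J_1,\dots,J_d$ be uniformly random distinct indices outside $H$. Then $\mathbb E|C_{J_1}\cap\dots\cap C_{J_d}|\le m(4/k)^d$.*

*Proof.* Fix a row with $\phi n\ge d$ nonzero entries. Draw the $d$ indices first and $H$ afterwards. The row contains all $d$ indices with probability at most $\phi^d$. Given this, it avoids $H$ with probability at most

$$\Big(1-\frac{\phi n-d}{n-d}\Big)^{k-1}\le e^{-(\phi n-d)(k-1)/n}\le e^{d/2}e^{-\phi k/2}.$$

Finally, $\phi^de^{-\phi k/2}\le(2d/(ek))^d$ and $2d/\sqrt e<4$. Sum over the rows. ∎

Record a free row as $*$ if it is an outlier, and as $c_r$ otherwise. Under $x^j$, the resulting *pattern* has the product law $P_j=\bigotimes_rP^{b_{rj}}$, where

$$P^b(\pm)=\frac{(1-q)(1\pm b)}2,\qquad P^b(*)=q,\qquad b_{rj}=2\Phi(\mu A_{rj})-1.$$

Here $|b_{rj}|\le\beta$, and $b_{rj}=0$ for $r\notin C_j$. An outlier rule sees the pattern and may fill each $*$ with either sign. Filling by an independent biased coin realizes any value of $\Pr(y_r=+1)$ in

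$$I_b=[P^b(+),\ 1-P^b(-)].$$

We will use the bound $P^b(\pm)\le(1-q)(1+\beta)/2=(1+\varepsilon)/2$.

**Lemma 3.** *Let $b,b'\in[-\beta,\beta]$, and let $\eta$ be the distance between $I_b$ and $I_{b'}$. Then $\eta\le\varepsilon_+$, and $\eta\le\gamma_+$ if $bb'=0$. If $\varepsilon\le1/2$, then:*

*(a) $P^b$ and $P^{b'}$ have fillings whose output laws have Kullback–Leibler divergence at most $6\eta^2$.*

*(b) There is a law $Q$ with $\chi^2(Q\|P^b)\le6\eta^2$ such that $Q$ and $P^{b'}$ have fillings with the same output law.*

*Proof.* We have $\eta=((1-q)|b-b'|/2-q)_+$, which gives the first two claims. If $\eta=0$, both (a) and (b) are immediate. Otherwise, by the symmetry between $+$ and $-$, assume $b>b'$. The facing endpoints of the two intervals satisfy

$$\tfrac14\le1-P^{b'}(-)=P^b(+)-\eta<P^b(+)\le\tfrac34.$$

For (a), use these endpoints and the bound

$$\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(t))\le\frac{(s-t)^2}{t(1-t)}.\tag{5}$$

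For (b), lower $P^b(+)$ by $\eta$ and increase the other two masses proportionally. The resulting law has

$$\chi^2(Q\|P^b)=\frac{\eta^2}{P^b(+)(1-P^b(+))}\le6\eta^2.$$

Fill $*$ with $-$ under $Q$, and with $+$ under $P^{b'}$. ∎

Below, $J$ is uniform outside $H$, and $L$ is uniform outside $H\cup\{J\}$. Until step 5, the signal is $x^J$.

*2) The term $k\log n/\varepsilon^2$.* Under $x^j$, fill each row independently to realize the point of $I_{b_{rj}}$ nearest to $1/2$. This point equals $1/2$ outside $C_j$, and is within $\varepsilon_+/2$ of $1/2$ on $C_j$. By (5), the output law has divergence at most $\varepsilon_+^2|C_j|$ from the uniform law.

By Lemma 2, the mutual information between $J$ and the free outputs, given the side information, is at most $4m\varepsilon_+^2/k$. There are $n_0=n-k+1\ge\max\{3,\sqrt n\}$ possible values of $J$. Fano's inequality gives

$$\frac{4m\varepsilon_+^2}k\ge\frac23\log n_0-\log2\ge\frac{\log n_0}{30}\ge\frac{\log n}{60}.$$

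This proves impossibility for $\varepsilon\le0$, and the first term of both theorems.

If $\varepsilon>1/2$, then $q<1/4$ and $\gamma>1/4$. The second term of each theorem is then $O(k\log n)$, and we are done. From now on assume $0<\varepsilon\le1/2$, and put

$$\rho=m\Big(\frac{\gamma_+^2}k+\frac{\varepsilon^2}{k^2}\Big).$$

*3) The factor $\log k$.* Fix $A$ and $H$. For each pair $j\ne l$ outside $H$, apply Lemma 3(b) row by row:

- On $C_l\setminus C_j$, modify the row law of $P_j$.
- On $C_j\setminus C_l$, modify the row law of $P_l$.
- On $C_j\cap C_l$, modify the row law belonging to the smaller index.

On the remaining rows the laws already agree. This produces product laws $Q_{j,l}$ and $Q_{l,j}$, together with fillings $F_{j,l}$ and $F_{l,j}$ under which they give the same output law. The law $Q_{j,l}$ differs from $P_j$ only on $C_l$. In a row $r\in C_l$, its $\chi^2$ divergence from the row law of $P_j$ is at most

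$$\omega_r=6\gamma_+^2+6\varepsilon^2\mathbf 1\{r\in C_j\}.$$

Let $\bar Q_j$ be the average of $Q_{j,l}$ over $l\notin H\cup\{j\}$. Under $x^j$, use the following outlier rule. On seeing the pattern $u$, draw a decoy $l$ with probability proportional to $Q_{j,l}(u)$, or arbitrarily if these all vanish. Then fill the pattern using $F_{j,l}$.

Suppose for a moment that the pattern had law $\bar Q_J$. The decoy would then be distributed as $L$, and the conditional law of the pattern would be $Q_{J,L}$. The joint law of $(J,L,y)$ would be invariant under exchanging $J$ and $L$, so every decoder would err with probability at least $1/2$. The actual pattern has law $P_J$. Therefore

$$\delta\ge\tfrac12-\mathbb E\,\mathrm{TV}(P_J,\bar Q_J).\tag{6}$$

To bound this distance, put $W_{ll'}=\sum_{r\in C_l\cap C_{l'}}\omega_r$. Let $L'$ be a conditionally independent copy of $L$ given $(A,H,J)$. Then $\Pr(L=L')=1/(n-k)\le1/k$. Lemma 2 gives

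$$\mathbb EW_{LL}\le96\rho,\qquad\mathbb EW_{LL'}\le\frac{96\rho}k+6m\Big(\frac{16\gamma_+^2}{k^2}+\frac{64\varepsilon^2}{k^3}\Big)\le\frac{480\rho}k.\tag{7}$$

Call $l$ *good* if $W_{ll}\le\log k$. Form $\widetilde Q_j$ from $\bar Q_j$ by replacing every component whose index is not good with $P_j$. By Markov's inequality,

$$\mathbb E\,\mathrm{TV}(\bar Q_J,\widetilde Q_J)\le96\rho/\log k.$$

For good $l,l'$, the product structure and the Cauchy–Schwarz inequality in each row give

$$\int\frac{dQ_{j,l}}{dP_j}\frac{dQ_{j,l'}}{dP_j}\,dP_j\le\prod_{r\in C_l\cap C_{l'}}(1+\omega_r)\le e^{W_{ll'}}\le1+\frac{kW_{ll'}}{\log k}.$$

The last step uses convexity and $0\le W_{ll'}\le W_{ll}\le\log k$. If either component has been replaced by $P_j$, the corresponding integral equals $1$. Averaging and using (7), we obtain

$$\mathbb E\chi^2(\widetilde Q_J\|P_J)\le480\rho/\log k.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, Jensen's inequality gives

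$$\mathbb E\,\mathrm{TV}(P_J,\bar Q_J)\le\frac{96\rho}{\log k}+\frac12\sqrt{\frac{480\rho}{\log k}}.\tag{8}$$

If $\rho\le10^{-4}\log k$, the right side is below $0.12$. Then (6) gives $\delta>0.38$, a contradiction. Hence

$$\rho>10^{-4}\log k.\tag{9}$$

*4) The factor $\log(1/\delta)$.* Now draw the decoy $L$ in advance. For each unordered pair $\{j,l\}$, use the fillings of Lemma 3(a) independently in each row. The output laws for $(J,L)=(j,l)$ and $(J,L)=(l,j)$ have divergence at most

$$K_{jl}=6\gamma_+^2(|C_j|+|C_l|)+6\varepsilon^2|C_j\cap C_l|.$$

Lemma 2 gives $\mathbb EK_{JL}\le96\rho$. By the Bretagnolle–Huber inequality [17, Ch. 2], the two errors in testing between laws with divergence at most $K$ sum to at least $e^{-K}/2$. Jensen's inequality then yields $\delta\ge\frac14e^{-96\rho}$. Together with (9), this gives

$$\log(k/\delta)\le3\log k+96\rho=O(\rho).$$

Since $\rho\le2m/\min\{k/\gamma_+^2,\ k^2/\varepsilon^2\}$, Theorem 1 follows.

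*5) Unknown sparsity.* For Theorem 2, test $x^0$ against $x^L$, where $L$ is now uniform outside $H$. Put $b_{r0}=0$ and $C_0=\emptyset$, and redefine $\rho=m\gamma_+^2/k$.

Apply the construction of step 3 with $j=0$. Only $P_0$ is modified, so $Q_{l,0}=P_l$ and $\omega_r=6\gamma_+^2$. All terms involving $\varepsilon$ disappear, and (7) and (8) hold with the new $\rho$.

Use the decoy rule under $x^0$, and the filling $F_{l,0}$ under $x^l$. The output laws of the two hypotheses are then within $\mathrm{TV}(P_0,\bar Q_0)$ of each other. If $\rho\le10^{-4}\log k$, the two average errors sum to more than $0.88>2\delta$. So (9) holds again, which rules out $\gamma\le0$.

Step 4, applied to the pairs $(x^0,x^l)$, again gives $\delta\ge\frac14e^{-96\rho}$. Thus $\rho=\Omega(\log(k/\delta))$, and Theorem 2 follows. ∎

*Remark.* Suppose that every nonzero entry of $A$ has magnitude at least $1/\kappa$. On a non-free row, $\langle a_r,\xi\rangle$ has conditional density at most $\kappa$. So (4) occurs on some non-free row with probability at most $2\kappa m(2+\sigma)/M$. Taking $M=50\kappa m(2+\sigma)$ loses at most $0.04$ in step 3, and $0.38-0.04>1/3$. The signals have dynamic range at most $2M$, which proves the claim in Section V.

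### D. Proof of Theorem 3

Take $x=x^J$ and $z=e_L-2e_J$, so that $x+z=M\xi-e_J+e_L$. Whether or not the interferer is present, a non-free row outputs $\operatorname{sgn}\langle a_r,\xi\rangle$ unless (4) holds. The reduction of Appendix C therefore applies.

Given $(J,L)=(j,l)$, the free outputs are independent. Their means are

- $\frac23b_{rj}-\frac13b_{rj}=\frac13b_{rj}$ on $C_j\setminus C_l$;
- $\frac13b_{rl}$ on $C_l\setminus C_j$;
- zero outside $C_j\cup C_l$.

If $C_j\cap C_l=\emptyset$, the output law is thus unchanged by exchanging $j$ and $l$. By Lemma 2, the error is at least $\frac12(1-16m/k^2)$. This is at most $1/3$ only if $m\ge k^2/48$.

For $\mathcal X_{\le k}$, compare $(x,z)=(x^0,e_J)$ with $(x^J,-2e_J)$. In both cases every free row has mean $b_{rJ}/3$. The error in the reduced experiment is at least $1/2$ for every $m$. ∎

### E. Proof of Proposition 1

Keep the hash and the second block of Appendix B, whose decoding takes polynomial time. We change only the density $p$ and the decoder of the first block. Note that $N$ is polynomial in $n$.

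Suppose that a test depends on at most two entries of $B_r$. Suppose also that $g_r\langle B_r,\bar x\rangle\ge1$ whenever $g_r\ne0$ and the row avoids all other coordinates of $\bar{\mathcal S}$. The row meets one of those coordinates with conditional probability at most $kp$, so

$$\theta\ge\beta-2kp.\tag{10}$$

For $\gamma>0$, take $p=\gamma/(4k)$ and the tests $g_r=B_{rj}$. Apply Lemma 1 with $t=\gamma/4$. For $j\notin\bar{\mathcal S}$, the absolute score is below $q+\gamma/4$. For $j\in\bar{\mathcal S}$, applying (10) to $v_j^*g$ shows that the absolute score exceeds $\varepsilon-\gamma/2-\gamma/4=q+\gamma/4$. By a union bound over $N$ tests, thresholding succeeds with $m_1=O(\gamma^{-3}k\log(k/\delta))$.

For $\varepsilon>0$, take $p=\varepsilon/(4k)$. Call a signed index $(j,s)$ *true* if $s\bar x_j>0$. Compare distinct signed indices $(j,s)$ and $(j',s')$ using

$$g_r=sB_{rj}\mathbf 1\{sB_{rj}=-s'B_{rj'}\}.$$

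This test is antisymmetric and has $\pi\ge p^2/2$. If the first index is true and the second is not, then $s'\bar x_{j'}\le0$, so (10) applies. Lemma 1 with $t=\varepsilon/2$ makes all these scores positive, with error at most $\delta/4$, for some $m_1=O(\varepsilon^{-4}k^2\log(k/\delta))$.

Each true index then wins at least $2N-k$ comparisons, while every other index wins at most $2N-k-1$. Select the $k$ indices with the most wins. ∎

### F. Proof of Theorem 4

Constants in this proof may depend on $\varepsilon$.

*(a) Adaptive measurements.* We first find a short list, and then select within it. Call $(i,s)$ true if $sx_i>0$. Take $m_1=O(k\log n)$ rows with independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $p=\varepsilon/(4k)$. Form

$$\mathcal L=\Big\{(i,s):\ s\sum_ry_rA_{ri}>\varepsilon m_1p/4\Big\}.$$

By (10) and Lemma 1 with $t=\varepsilon/4$, the list contains all true indices except with probability $1/(3n)$. It never contains both signs of one coordinate.

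Let $K=\lceil256/(\varepsilon^2p)\rceil=O(k)$. Fix $y\in\{0,\pm1\}^{m_1}$ and $K$ signed indices with distinct coordinates. Summing their defining inequalities and applying (3), all of them lie in the list with probability at most $e^{-\varepsilon^2m_1Kp/64}$. A union bound gives

$$\Pr(|\mathcal L|\ge K)\le3^{m_1}(2n)^Ke^{-\varepsilon^2m_1Kp/64}\le\frac1{3n},$$

provided $m_1\ge384\log(2n)/(\varepsilon^2p)$. This covers all possible outputs, and hence all outlier values.

To compare $(i,s),(i',s')\in\mathcal L$, repeat the row $se_i-s'e_{i'}$ for a batch of $T=O(\log n)$ measurements. Prefer the first index if the sum of the outputs is positive. By (3), except with probability $1/(3n)$, each of the first $O(K)$ batches satisfies

$$\sum_{r\text{ in the batch}}\big(\mathbf 1\{r\notin\mathcal O\}\operatorname{sgn}(1\pm w_r)-\mathbf 1\{r\in\mathcal O\}\big)>0$$

for both choices of sign, since each summand has mean $\varepsilon$. This event does not depend on the chosen rows. On it, a true index is always preferred to one that is not true.

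Run a deterministic algorithm that selects the top $k$ items using $O(K)$ comparisons [18]. When earlier answers imply the result of a comparison by transitivity, use that result without measuring. The answers remain acyclic, and none places a non-true index above a true one. They are therefore consistent with a linear order whose top $k$ items are the true indices. The algorithm returns these, using $m_1+O(KT)=O(k\log n)$ measurements.

*(b) Unquantized measurements.* Let $A$ have independent uniform $\pm1$ entries, and let $y=Ax+w+o$. For $x',x''\in\mathcal X_k$ with different supports, consider the rows with $|\langle a_r,x''-x'\rangle|\ge2$. Say that $x'$ beats $x''$ if, on a strict majority of these rows, $y_r$ is strictly closer to $\langle a_r,x'\rangle$ than to $\langle a_r,x''\rangle$. As in Appendix B, it suffices to show that $x$ beats every $x''$ with a different support.

The difference $\Delta=x''-x$ is $2k$-sparse and has two entries of magnitude at least $1$. Their contributions to $\langle a_r,\Delta\rangle$ agree in sign with probability $1/2$. The remaining sum is independent and symmetric. Thus $\Pr(|\langle a_r,\Delta\rangle|\ge2)\ge1/4$.

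The vote of row $r$ for $x$ is at least

$$f_\Delta(r)=\mathbf 1\{|\langle a_r,\Delta\rangle|\ge2\}\Big(2\cdot\mathbf 1\{r\notin\mathcal O,\ w_r\operatorname{sgn}\langle a_r,\Delta\rangle<1\}-1\Big).$$

Given $a_r$ with $|\langle a_r,\Delta\rangle|\ge2$, the second factor has mean $2(1-q)\Phi(\mu)-1=\varepsilon$. Hence $\mathbb Ef_\Delta(r)\ge\varepsilon/4$.

On any $m$ samples, these functions take at most $(nm)^{O(k)}$ patterns of values. Indeed, a pattern is determined by a choice of $2k$ coordinates and a face of an arrangement of $2m$ hyperplanes in $\mathbb R^{2k}$. The Vapnik–Chervonenkis inequality [19], applied to the sets $\{f_\Delta=1\}$ and $\{f_\Delta=-1\}$, gives

$$\Pr\Big(\exists\Delta:\ \sum_rf_\Delta(r)\le0\Big)\le(nm)^{O(k)}e^{-\Omega(\varepsilon^2m)}.$$

This is at most $1/n$ for some $m=O(k\log n)$. ∎
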